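# Logarithmic Regret Forces Exponential Planning Time for Every Local Policy Update

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning, a state must often abandon its preferred action once later states have improved. Policy gradient updates do this slowly, and the slowness has been attributed to their particular form. We prove that for actors trained on their own sampled returns, fast convergence alone forces it. Take any update rule, with arbitrary memory, that runs separately at each state and has the usual $\mathrm{polylog}(n)/\Delta$ regret on bandits. We construct two-action MDPs with horizon $H$ and a uniform initial distribution on which this rule needs $|\mathcal S|^{\Omega(H)}$ on-policy episodes to reach a constant accuracy. We then determine the exact trade-off when states are updated with arbitrary weights of at least $1/\rho$. For $0<\alpha<1/3$, bandit regret $n^{\alpha+o(1)}$ allows planning in $\rho^{1/\alpha+o(1)}$ steps, and no smaller exponent holds for all horizons. A simple stochastic update attains this exponent and is polynomial in all other parameters.

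## 1 INTRODUCTION

Laroche and Tachet des Combes (2022) observed that policy gradient needs at least $n$ updates to undo $n$ earlier ones. They argued that this delay compounds along a chain of decisions, and called this the domino effect. They traced it to the symmetry of the update with respect to the values, and designed asymmetric cross-entropy updates that unlearn in $\mathcal O(\log n)$ steps while keeping an $\mathcal O(t^{-1})$ rate.

Two questions remained. Their domino is a thought experiment, with artificial values whose implementation would require exponentially large rewards. Their new updates also need the values of all actions, and they close by asking for an update that both unlearns quickly and tolerates stochastic samples.

We study these questions for the whole family of *local updates*. In such an update, the policy at a state is an arbitrary function of the actions sampled there and of the returns that followed. We assume no parametrization, smoothness or symmetry, and no bound on memory.

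Our main result is that the domino effect occurs in actual MDPs for every local update with logarithmic regret. Li et al. (2021) proved that softmax policy gradient can take exponential time despite a uniform initial distribution, and suggested adjusting the update rule. Our lower bound is information-theoretic. It survives every local adjustment that achieves the optimal bandit rate up to logarithmic factors, including optimistic action selection and robustness to adversarial rewards.

The obstruction disappears as soon as one gives up a small power of $t$ in the rate, and we quantify this exactly. All proofs are in Appendix A.

Our contributions are the following:

- We prove that every logarithmic-regret local update needs $|\mathcal S|^{\Omega(H)}$ on-policy episodes under a uniform initial distribution (Theorem 2). The order of the exponent is tight (Proposition 6).
- For general state weights, we lower bound the planning time of every local update in terms of its bandit regret (Theorem 3).
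- We give a stochastic update with a polynomial last-iterate guarantee under arbitrary covering weights (Theorem 4), and show that its exponent is optimal (Corollary 5).

## 2 FAMILIES OF LOCAL UPDATES

We consider finite episodic MDPs with state set $\mathcal S$, $K\ge2$ actions and an acyclic transition graph. An episode starts from $p_0$, visits at most $H$ states, and yields one reward in $\{0,1\}$ when it terminates. The values $v_\pi$ and $q_\pi$ therefore lie in $[0,1]$. The objective is
$$\mathcal J(\pi)\doteq\mathbb E_{s\sim p_0}[v_\pi(s)].$$
Optimal quantities carry a star. Those of the policy $\pi_t$ used at step $t$ carry the subscript $t$.

### 2.1 Local updates: $U$

A local update $U$ maps a finite history of (action, return) pairs, and possibly a private random seed, to a distribution over actions. It maps the empty history to the uniform distribution. Each state runs an independent copy of $U$. Step $t=1,2,\dots$ proceeds as follows:

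1. State $S_t=s$ is selected with probability $d_t(s)$. With the remaining probability, the step is idle.
2. An action $A_t\sim\pi_t(\cdot|S_t)$ and a return $Y_t\sim\mathrm{Bernoulli}(q_t(S_t,A_t))$ are drawn.
3. The pair $(A_t,Y_t)$ is appended to the history of $S_t$.

The weights $d_t$ may depend on the past. They are *$\rho$-covering* if $d_t(s)\ge1/\rho$ for all $s$ and $t$. They are *on-policy* if
$$d_t(s)=\tfrac1H\,\mathbb P_{\pi_t}(\text{the episode visits }s).$$
This is the sampling scheme of the policy gradient theorem: run one episode, draw a position uniformly in $\{1,\dots,H\}$, and update the state found there, if any. With a uniform $p_0$, on-policy weights are $H|\mathcal S|$-covering.

The family contains sampled policy gradient under any per-state parametrization and per-state optimizer. It also contains cross-entropy updates whose critic is fitted to the returns observed at the state. Learning rates may depend on the state's own visit count.

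### 2.2 Logarithmic-regret updates: $U_{\rm UCB}$, $U_{\rm TI}$

Run $U$ on a two-armed Bernoulli bandit with gap $\Delta>0$. Let $N(n)$ count the choices of the inferior action in the first $n$ rounds, so that the regret is $\Delta\,\mathbb E N(n)$. We say that $U$ has *logarithmic regret* if there are $C$ and an integer $p\ge1$ such that, on every such bandit,
$$\mathbb E N(n)\le C\,\Delta^{-2}\log^p n\qquad\text{for all }n\ge2. \tag{1}$$
This is the finite-time, stochastic form of a $\tilde{\mathcal O}(t^{-1})$ rate.

It holds with $p=1$ for UCB1 (Auer et al., 2002), denoted $U_{\rm UCB}$, when the first action is random. It also holds with $p=1$ for Tsallis-INF (Zimmert and Seldin, 2021), a mirror descent update denoted $U_{\rm TI}$. The same paper shows that against any adaptive adversary with losses in $[0,1]$, the expected regret of $U_{\rm TI}$ to each fixed action is $\mathcal O(\sqrt{Kn})$.

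### 2.3 Reward-penalty update: $U_{\rm RP}$

Fix $\alpha\in(0,1/3]$, and set $\eta_n\doteq(n+8K)^{\alpha-1}$ and $\mu_n\doteq4\eta_n^2$. A state that has already been updated $n$ times and observes $(A,Y)$ replaces its policy $x$ by $x'$, where
$$\tilde x\doteq x+\eta_nY(e_A-x),\qquad x'\doteq(1-K\mu_n)\,\tilde x+\mu_n\mathbf 1. \tag{2}$$
The first half is the linear reward-inaction automaton (Narendra and Thathachar, 1989). The second half is fixed-share mixing (Herbster and Warmuth, 1998). The mixing is just large enough to offset the sampling variance of rare actions.

**Proposition 1 (Rate of $U_{\rm RP}$).** *On every two-armed Bernoulli bandit with $\Delta>0$, the expected probability of the inferior action after $n$ updates of $U_{\rm RP}$ is $\mathcal O(n^{\alpha-1}\log n)$. The regret is thus $\mathcal O(n^\alpha\log n)$.*

### 2.4 Related results

The closest lower bound is that of Li et al. (2021), who show that exact softmax policy gradient can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. We borrow two of their devices: replicated final states, and auxiliary states that concentrate the uniform initial distribution. Coquelin and Munos (2007) and Orseau and Munos (2024) use a similar chain against specific tree search algorithms, from a single initial state.

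For one state, Garivier and Moulines (2011) showed that small stationary regret is incompatible with fast tracking. The starvation of one bandit algorithm by another is discussed by Agarwal et al. (2017). We also use the change of measure of Lai and Robbins (1985).

On the positive side, placing a learner at each state goes back at least to Even-Dar et al. (2009). Kash et al. (2024) obtain polynomial guarantees with slowly changing adversarial bandit algorithms. Log-barrier regularization makes on-policy policy gradient polynomial (Agarwal et al., 2021; Zhang et al., 2021). These guarantees come with polynomial regret rather than (1).

## 3 THEORETICAL ANALYSIS

Table 1 summarizes the analysis. Sections 3.1 and 3.2 give the lower bounds, Section 3.3 gives the matching update, and Section 3.4 discusses tightness and scope.

| Update | Bandit regret | On-policy, uniform $p_0$ | $\rho$-covering weights |
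|---|---|---|---|
| Any $U$ | $C\log^p(n)/\Delta$ | $\ge\lvert\mathcal S\rvert^{\lfloor H/(5p)\rfloor-o(1)}$ | $\ge\rho^{H-o(1)}$ |
| Any $U$ | $\mathcal O(n^\alpha)$ | – | $\ge\rho^{(1-(1-\alpha)^H)/\alpha-o(1)}$ |
| $U_{\rm TI}$ | $\mathcal O(\log(n)/\Delta)$ | $\le\lvert\mathcal S\rvert^{2H+o(1)}$ | $\le\rho^{2H+o(1)}$ |
| $U_{\rm RP}$ | $\mathcal O(n^\alpha\log n)$ | $\mathrm{poly}(\lvert\mathcal S\rvert,H)$ | $\le\rho^{1/\alpha+o(1)}$ |

*Table 1: Worst-case number of steps needed to reach a constant accuracy. The bounds for $U_{\rm TI}$ concern the average iterate.*

### 3.1 Domino with on-policy weights

**Theorem 2 (On-policy domino).** *Let $U$ be any local update satisfying (1), and let $H\ge10p$. For every sufficiently large $|\mathcal S|$, there is an MDP with $|\mathcal S|$ states, two actions, horizon $H$ and uniform $p_0$ with the following property. Under on-policy weights, with probability $1-o(1)$,*
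$$\mathcal J_\star-\mathcal J(\pi_t)\ge\tfrac1{40}\qquad\text{for all }t\le|\mathcal S|^{\lfloor H/(5p)\rfloor-o(1)}.$$
*The $o(1)$ terms vanish as $|\mathcal S|\to\infty$ and depend only on $C$, $p$ and $H$.*

In particular, no logarithmic-regret local update is polynomial in $|\mathcal S|$ and $H$. The proof uses one random MDP for all updates with the same $p$. It applies unchanged if different states run different rules, tuned to $|\mathcal S|$ and $H$, provided that (1) holds with common constants.

The mechanism is as follows. A state that has seen the same action win for $n$ visits will try the other action only a polylogarithmic number of times in its next $n$ visits. Suppose that it has been visited heavily up to time $t$, and that its traffic then falls to the floor $1/(H|\mathcal S|)$. It will not notice a downstream improvement until about time $t|\mathcal S|$. Each such state in a chain multiplies the delay by about $|\mathcal S|$.

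The difficulty is that on-policy traffic is produced by the unknown rule itself. We control it with *timers*, which are states whose inferior action has a tiny gap $\Delta$ and leads toward the chain. Any rule satisfying (1) must choose this action about $\Delta^{-2}$ times, and must then almost stop. A single timer is too imprecise, because (1) leaves a polylogarithmic slack. We therefore connect several timers in series through randomly scaled transitions, so that each one gains almost a factor $\log|\mathcal S|$ in precision. A change of measure then shows that, until its turn comes, no state can distinguish the MDP from a stationary bandit.

### 3.2 Domino with covering weights

Laroche and Tachet des Combes (2022) allow general weights bounded away from zero. In that setting an asymptotic rate suffices for a lower bound, and the MDP is a fixed chain.

**Theorem 3 (Domino with covering weights).** *Let $\alpha\in(0,1/3]$. Let $U$ be a local update with regret $\mathcal O(n^\alpha)$ on each two-armed Bernoulli bandit, with constants that may depend on the bandit. For every $H\ge2$, there is a two-action chain with $H$ states such that the following holds for every*
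$$\kappa<\frac{1-(1-\alpha)^H}{\alpha}.$$
*For all large $\rho$, there are deterministic $\rho$-covering weights under which $\mathcal J_\star-\mathcal J(\pi_t)\ge1/10$ for all $t\le\rho^\kappa$, with probability tending to one as $\rho\to\infty$.*

If $U$ converges in $\tilde{\mathcal O}(t^{-1})$ on bandits, the theorem applies with every $\alpha\in(0,1/3]$, and hence with every $\kappa<H$. The coverage coefficient is then paid once per decision in the chain. The proof uses the regret assumption on only $H-1$ bandits, all with gap $1/(8(H-1))$. It therefore also covers updates whose learning rate has been tuned to that gap.

### 3.3 Planning in polynomial time

**Theorem 4 (Polynomial time of $U_{\rm RP}$).** *Let $\alpha\in(0,1/3]$ and $\varepsilon,\delta\in(0,1)$. Let the integer $T$ satisfy*
$$T^\alpha\ \ge\ 1200\,\frac{\rho K|\mathcal S|^2H^2}{\varepsilon^2\delta}\,\log(3HT). \tag{3}$$
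*Run $U_{\rm RP}$ on any MDP of Section 2 under any $\rho$-covering weights. With probability at least $1-\delta$, we have $v_t(s)\ge v_\star(s)-\varepsilon$ for all $s$ and all $t>(H+1)T$.*

The weights may be chosen adversarially. The update does not need to know $\rho$, $|\mathcal S|$, $H$ or $\varepsilon$. Two properties drive the proof. After $n$ visits, a state unlearns within $\tilde{\mathcal O}(n^{1-\alpha})$ further visits. Also, all values are submartingales up to summable errors, so approximation errors add along the horizon instead of multiplying.

Say that an update has *coverage exponent* $\kappa$ if, for every fixed MDP, $\varepsilon$ and $\delta$, the conclusion of Theorem 4 holds after $\rho^{\kappa+o(1)}$ steps under all $\rho$-covering weights.

**Corollary 5 (Exact trade-off).** *Let $\alpha\in(0,1/3)$. Among local updates with regret at most $n^{\alpha+o(1)}$ on every two-armed Bernoulli bandit, the smallest coverage exponent is exactly $1/\alpha$. No local update with regret $n^{o(1)}$ has a finite coverage exponent.*

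Proposition 1 and Theorem 4 give the upper bound. For the lower bound, apply Theorem 3 with $\alpha'>\alpha$, then let $H\to\infty$ and $\alpha'\downarrow\alpha$. The same argument with $\alpha=0$ gives the last claim.

### 3.4 Tightness and scope

The following consequence of the usual statewise regret decomposition (Even-Dar et al., 2009) shows that the exponent in Theorem 2 has the right order.

**Proposition 6 (Upper bounds for $U_{\rm TI}$).** *Under $\rho$-covering weights, $U_{\rm TI}$ satisfies*
$$\frac1T\sum_{t\le T}\mathbb E[\mathcal J_\star-\mathcal J(\pi_t)]=\mathcal O\big(H\rho^H\sqrt{K/T}\big).$$
*If the weights are deterministic and constant in time, $\rho^H$ can be replaced by $\rho$.*

Thus a lower bound on the state weights is not enough for a logarithmic-regret actor, whereas fixed weights are.

**Scope.** The lower bounds do not cover updates that use information beyond the state's own samples. Examples are a global clock, corrections for visit frequency, off-policy actions, shared parameters and bootstrapped critics. Some restriction is necessary, since optimistic Q-learning has both polynomial sample complexity and logarithmic regret (Jin et al., 2018; Yang et al., 2021). Theorem 2 is proved for one update per episode, and its proof uses the $\Delta^{-2}$ dependence in (1).

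## 4 CONCLUSION

We showed that the domino effect extends from policy gradient to every local actor that is near-optimal on bandits. Such actors need $|\mathcal S|^{\Omega(H)}$ on-policy episodes, even with a uniform initial distribution. Under covering weights, the conflict between convergence rate and planning time has the exact exponent $1/\alpha$, and a simple stochastic update attains it.

The exact on-policy exponent remains open. So does the extension of Theorem 2 to algorithms that update every state of an episode with the same return.

## A THEORY

### A.1 Notations and preliminaries

We write w.h.p. for "with probability $1-o(1)$". To *stop with $r$* means to terminate with a $\mathrm{Bernoulli}(r)$ reward. Let $n_t(s)$ count the selections of $s$ in steps $1,\dots,t$, and let $M_t(s)$ count those at which $a_2$ was drawn.

**The ideal process.** In both lower bounds, some states are assigned a *deadline* and an *ideal bandit*, which is a pair of means with $a_2$ inferior. The ideal process differs from the true one in a single respect. When such a state is selected no later than its deadline, $Y_t$ is drawn from its ideal bandit. The quantities $d_t$, $q_t$ and $v_t$ are still computed in the true MDP.

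Let $q_t^\circ$ be the mean from which $Y_t$ is drawn, and define the discrepancy up to time $T$ by
$$W\doteq\sum_{t\le T}\big(q_t(S_t,A_t)-q^\circ_t\big)^2,$$
where idle steps contribute zero.

**Tapes.** For each assigned state $s$, we draw in advance an independent infinite run of $U$ on its ideal bandit, called its *tape*. Until its deadline, the state reads one round of its tape at each selection. Let $N_s(n)$ be the number of choices of $a_2$ in the first $\lfloor n\rfloor$ rounds of the tape. Let $X_s(n)$ be the probability of $a_2$ after $n$ rounds. For $t$ up to the deadline,
$$\pi_t(a_2|s)=X_s(n_{t-1}(s)),\qquad M_t(s)=N_s(n_t(s)).$$
Moreover, $\sum_{i<n}\mathbb EX_s(i)=\mathbb EN_s(n)$ for integers $n$. Martingales are taken in the natural filtration of the process, which does not reveal the unread part of the tapes.

**Lemma 7 (From ideal to true).** *Suppose all action values lie in $[1/4,3/4]$. If $W\to0$ in probability under the ideal process, then the total variation distance between the two processes up to time $T$ tends to zero.*

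*Proof.* Fix $\epsilon>0$. Consider a third process that follows the ideal one as long as the running sum defining $W$, including the current term, is at most $\epsilon$. From then on it uses true returns. It can be coupled with the ideal process so that they agree on $\{W\le\epsilon\}$.

For $y\in[1/4,3/4]$, we have $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le6(x-y)^2$. By the chain rule, the divergence of the third process from the true one is at most $6\epsilon$. Pinsker's inequality bounds the desired distance by $\mathbb P(W>\epsilon)+\sqrt{3\epsilon}$. ∎

Seeds and random parameters of the construction have the same law in all three processes, and we count them as part of the trajectory.

**Lemma 8 (A small gap attracts many samples).** *Let $U$ satisfy (1). Let $r\in[1/2,2/3]$, $0<\Delta\le1/12$, $\ell=\Delta^{-2}$ and $\Lambda\ge4$. On the bandit $(r,r-\Delta)$,*
$$\mathbb P\big(N(\Lambda\ell)<\ell\big)^2\le2e^{48}\,C\log^p(\Lambda\ell)/\Lambda .$$

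*Proof.* Call the event $E$, and let $\mathbb P'$ refer to the bandit $(r,r+\Delta)$. On $E$, action $a_1$ is chosen at least $\Lambda\ell/2$ times. It is inferior under $\mathbb P'$, so (1) and Markov's inequality give $\mathbb P'(E)\le2C\log^p(\Lambda\ell)/\Lambda$.

The event $E$ depends on the rewards of $a_2$ only through the first $\lceil\ell\rceil$ of them. Their likelihood ratio has second moment at most $(1+24\Delta^2)^{\lceil\ell\rceil}\le e^{48}$ under $\mathbb P'$. The Cauchy–Schwarz inequality concludes. ∎

### A.2 On-policy domino proof (Section 3.1)

**Parameters.** Let $G\doteq\lfloor H/(5p)\rfloor-1\ge1$ and $m\doteq(3G+2)p+1$. These stay constant as $|\mathcal S|\to\infty$. Define
$$L\doteq\log|\mathcal S|,\qquad\Lambda\doteq e^{L/\log L},\qquad D\doteq\lfloor|\mathcal S|\Lambda^{-4m-4}\rfloor .$$
Note that $\Lambda=|\mathcal S|^{o(1)}$, and that $\Lambda$ eventually exceeds every fixed power of $L$. Further define:

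- times $t_k\doteq D^{k+1}$ for $0\le k\le G$, and $T\doteq t_G=|\mathcal S|^{G+1-o(1)}$;
- gaps $\Delta_k\doteq\frac18L^{-p(G+1-k)}$ for $0\le k\le G+1$;
- levels $r_0\doteq\frac12$ and $r_k\doteq r_{k-1}+\Delta_k$, so that $r_{G+1}=\frac58+o(1)$;
- scales $\ell_{k,j}\doteq t_{k-1}\Lambda^{-4j}\ge|\mathcal S|^{1-o(1)}$ for $1\le k\le G$ and $1\le j\le m+1$;
- transition probabilities $u_{k,j}\doteq\Lambda^{-z_{k,j}}$ for $1\le k\le G$ and $1\le j\le m$.

The $z_{k,j}$ are uniform on $[1,2]$, and independent of each other and of the tapes.

**The MDP.** There are four kinds of states.

- *Leaves.* There are $\lfloor|\mathcal S|/2\rfloor$ of them. Action $a_1$ stops with $1/4$, and $a_2$ stops with $3/4$.
- *Chain states* $s_1,\dots,s_{G+1}$. At $s_k$, action $a_1$ stops with $r_k$. Action $a_2$ moves to $s_{k-1}$, or to a uniformly random leaf if $k=1$.
- *Timers* $c_{k,1},\dots,c_{k,m}$ for $1\le k\le G$. We write $c_{k,m+1}\doteq s_k$. At $c_{k,j}$, action $a_1$ stops with $r_k$. Action $a_2$ moves to $c_{k,j+1}$ with probability $u_{k,j}$, and otherwise stops with $r_k-\ell_{k,j}^{-1/2}/(1-u_{k,j})$.
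- *Entries*, which are all the remaining states. Both actions move to $s_{G+1}$ with probability $1/2$, and to each $c_{k,1}$ with probability $1/(2G)$.

An episode visits at most $m+G+2\le5p(G+1)\le H$ states. All values lie in $[1/4,3/4]$, and $v_\star(s_k)=3/4$.

We assign to $s_k$ the ideal bandit $(r_k,r_{k-1})$, and to $c_{k,j}$ for $j\le m$ the ideal bandit $(r_k,r_k-\ell_{k,j}^{-1/2})$. Their deadline is $t_k$, with $t_{G+1}\doteq T$. By (1),
$$\mathbb EN_{s_k}(T+1)=\mathcal O(L^p\Delta_k^{-2}),\qquad\mathbb EN_{c_{k,j}}(T)=\mathcal O(L^p\ell_{k,j})\quad(j\le m). \tag{4}$$

**Lemma 9 (Closed gates).** *In the ideal process, w.h.p., the following holds for all $1\le k\le G$ and all $t\in(t_{k-1},t_k]$: we have $\pi_t(a_2|s_k)\le\Delta_0$ and $(S_t,A_t)\ne(s_k,a_2)$.*

*Proof.* Fix $k$ and drop it from $c$, $\ell$, $u$ and $z$. Write $N_j$ for $N_{c_j}$. Let $E$ be the event that
$$N_j(\Lambda\ell_j)\ge\ell_j\quad\text{and}\quad N_j(T)\le L^{p+1}\ell_j\qquad\text{for all }j\le m.$$
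It depends only on the tapes. It holds w.h.p. by Lemma 8, (4) and Markov's inequality.

Define $\underline n_1\doteq\Lambda\ell_1$, $\overline n_1\doteq T$, and
$$\underline n_{j+1}\doteq e^{-1/\Lambda}u_jN_j(\underline n_j),\qquad\overline n_{j+1}\doteq e^{1/\Lambda}u_jN_j(\overline n_j).$$
We have $\Lambda^{-2}\le u_j\le\Lambda^{-1}$ and $\ell_j=\Lambda^4\ell_{j+1}$. By induction, on $E$ and for every value of the $z_j$,
$$\Lambda\ell_j\le\underline n_j\le\overline n_j\le T\qquad(j\le m+1). \tag{5}$$

*Step 1: these intervals contain the visit counts.* We claim that w.h.p.
$$\underline n_j\le n_{t_{k-1}}(c_j)\le n_{t_k}(c_j)\le\overline n_j\qquad(j\le m+1). \tag{6}$$
The weight of $c_1$ is constant in time and bounded below by a positive constant. The case $j=1$ thus follows from the law of large numbers.

For $j\le m$, the on-policy weights satisfy
$$d_t(c_{j+1})=\frac1{H|\mathcal S|}+u_j\,d_t(c_j)\pi_t(a_2|c_j)+\mathbb 1_{j=m}\,d_t(s_{k+1})\pi_t(a_2|s_{k+1}). \tag{7}$$
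Hence
$$Z_t\doteq n_t(c_{j+1})-\frac t{H|\mathcal S|}-u_jM_t(c_j)-\mathbb 1_{j=m}M_t(s_{k+1})$$
is a martingale. The three counters increase on disjoint events, so each increment of $Z$ has conditional variance at most $2d_t(c_{j+1})$.

Let $t\le t_k$. The choice of $D$ gives $t/|\mathcal S|\le\ell_{m+1}$. Also, $s_{k+1}$ is still reading its tape, so $\mathbb EM_t(s_{k+1})\le L^{\mathcal O(1)}$. Together with (4) and (7), this gives $\mathbb EZ_t^2=\mathcal O(L^p\ell_j)=o(\ell_{j+1}^2)$. By Chebyshev's and Markov's inequalities, w.h.p.
$$|n_t(c_{j+1})-u_jM_t(c_j)|\le3\ell_{j+1}\qquad\text{for }t\in\{t_{k-1},t_k\}.$$
Suppose that $E$ holds and that (6) holds for $j$. At both times, $M_t(c_j)$ lies in $[N_j(\underline n_j),N_j(\overline n_j)]$, and $u_jM_t(c_j)\ge\Lambda^2\ell_{j+1}$. The relative error above is therefore at most $3\Lambda^{-2}$. This proves (6) for $j+1$.

*Step 2: the intervals shrink.* Condition on tapes that satisfy $E$, so that only the $z_j$ are random. Let $\lambda_j\doteq\log(\overline n_j/\underline n_j)$ and
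$$f_j(y)\doteq\log\max\{\ell_j,\;N_j(\min\{e^y,T\})\}.$$
The function $f_j$ is nondecreasing, with total increase at most $(p+1)\log L$. By (5),
$$\lambda_{j+1}=f_j(\log\underline n_j+\lambda_j)-f_j(\log\underline n_j)+2/\Lambda .$$
In particular, $\lambda_2=\mathcal O(\log L)$.

For $j\ge2$, condition also on $z_1,\dots,z_{j-2}$. This fixes $\lambda_j$, because $u_{j-1}$ cancels in the ratio. Meanwhile, $\log\underline n_j$ is uniform on an interval of length $\log\Lambda$.

For any nondecreasing $f$ with total increase $V$, Fubini's theorem gives $\int_{\mathbb R}(f(y+\lambda)-f(y))\,dy=\lambda V$. Consequently, for $2\le j\le m$,
$$\mathbb E[\lambda_{j+1}\mid\text{tapes}]\le\frac{(p+1)\log L}{\log\Lambda}\,\mathbb E[\lambda_j\mid\text{tapes}]+\frac2\Lambda .$$
The prefactor is $L^{-1+o(1)}$. Hence $\mathbb E[\lambda_{m+1}\mid\text{tapes}]\le L^{1-m+o(1)}$, uniformly on $E$.

*Step 3: the last interval misses the exploration.* Define
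$$F\doteq\sum_{n\in[\underline n_{m+1},\,\overline n_{m+1}]\cap\mathbb N}\big(X_{s_k}(n)+N_{s_k}(n)-N_{s_k}(n-1)\big).$$
Given the tapes and $z_1,\dots,z_{m-1}$, a fixed integer lies in this interval with probability at most $\lambda_{m+1}/\log\Lambda$. Step 2, (4) and (5) yield
$$\mathbb E[F\mathbb 1_E]\le L^{-m+o(1)}\cdot2\,\mathbb EN_{s_k}(T+1)\le L^{p+2pG-m+o(1)}=\Delta_0\,L^{-1+o(1)}.$$
So $F\le\Delta_0<1$ w.h.p.

By (6), the sum $F$ includes every probability of $a_2$ used by $s_k$ during $(t_{k-1},t_k]$. It also counts every draw of $a_2$ at $s_k$ during that period. Both claims follow, and a union bound over $k$ finishes the proof. ∎

**Proof of Theorem 2.** We first show that $W\to0$ in probability. Draws of $a_1$ contribute nothing to $W$.

*Chain states.* Let $e_t(k)\doteq|q_t(s_k,a_2)-r_{k-1}|$. We claim that on the event of Lemma 9,
$$e_t(k)\le2\Delta_{k-1}\qquad\text{for }1\le k\le G+1\text{ and }t\le t_{k-1}. \tag{8}$$
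For $k=1$, at most $D$ leaves have been updated, and all others have value $1/2$. Thus $e_t(1)\le D/\lfloor|\mathcal S|/2\rfloor\le\Delta_0$. For $k\ge2$,
$$e_t(k)=\pi_t(a_2|s_{k-1})\,|q_t(s_{k-1},a_2)-r_{k-1}|.$$
If $t\le t_{k-2}$, induction bounds this by $\Delta_{k-1}+2\Delta_{k-2}\le2\Delta_{k-1}$. If $t_{k-2}<t\le t_{k-1}$, Lemma 9 bounds it by $\Delta_0$. This proves (8).

State $s_k$ does not draw $a_2$ between $t_{k-1}$ and its deadline. Its contribution to $W$ is therefore at most $4\Delta_{k-1}^2N_{s_k}(T)$. By (4), this bound has expectation $\mathcal O(L^{-p})$.

*Timers.* Fix $k$, and suppress $k$ and $t$ in the notation. Set
$$\phi_j\doteq d_t(c_j)\pi_t(a_2|c_j),\qquad g_j\doteq|q_t(c_j,a_2)-r_k|\qquad(j\le m+1).$$
For $j\le m$, the true and ideal means of $a_2$ at $c_j$ differ by
$$b_j\doteq u_j\,|v_t(c_{j+1})-r_k|=u_j\,\pi_t(a_2|c_{j+1})\,g_{j+1},$$
and $g_j\le\ell_j^{-1/2}+b_j$. By (7), $\phi_{j+1}\ge u_j\phi_j\pi_t(a_2|c_{j+1})$. Hence $\phi_jb_j^2\le\Lambda^{-1}\phi_{j+1}g_{j+1}^2$.

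Let $W_j\doteq\mathbb E\sum_{t\le t_k}\phi_jb_j^2$ be the expected contribution of $c_j$ to $W$, and let $\Gamma_j\doteq\mathbb E\sum_{t\le t_k}\phi_jg_j^2$. Using (4),
$$W_j\le\Gamma_{j+1}/\Lambda,\qquad\Gamma_j\le\mathcal O(L^p)+2W_j,\qquad\Gamma_{m+1}\le\mathbb EN_{s_k}(T)\le L^{\mathcal O(1)}.$$
Downward induction on $j$ gives $W_j\le L^{\mathcal O(1)}/\Lambda=o(1)$.

*Conclusion.* There are finitely many chain states and timers, so $W\to0$ in probability. By (8), the ideal process satisfies, w.h.p. and for all $t\le T$,
$$v_t(s_{G+1})\le\max\{r_{G+1},\,r_G+2\Delta_G\}=\tfrac58+o(1).$$
By Lemma 7, so does the true process.

An episode starts at an entry and moves to $s_{G+1}$ with probability $\frac14-o(1)$. The optimality gap is therefore at least $\frac1{32}-o(1)\ge\frac1{40}$ for all $t\le T$. The probability of this event is an average over the $z_{k,j}$, so some fixed choice of them achieves at least the same probability. ∎

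### A.3 Covering-weights domino proof (Section 3.2)

**Proof of Theorem 3.** Let $G\doteq H-1$, $\beta\doteq1-\alpha$ and $r_k\doteq\frac12+\frac k{8G}$. The states are $s_0,\dots,s_G$, and episodes start at $s_G$. At $s_0$, the two actions stop with $1/4$ and $3/4$. At $s_k$ for $k\ge1$, action $a_1$ stops with $r_k$ and $a_2$ moves to $s_{k-1}$. Thus $\mathcal J_\star=3/4$.

*Weights.* Set $\kappa_k\doteq(1-\zeta)(1+\beta+\dots+\beta^k)$, where $\zeta\in(0,1/2)$ is small enough that $\kappa_G>\kappa$. Let $t_k\doteq\lfloor\rho^{\kappa_k}\rfloor$, $T\doteq t_G$ and $\sigma\doteq\lfloor\rho^{1/4}\rfloor$. Then
$$t_k/\rho=\mathcal O(\rho^{-\zeta}\,t_{k-1}^\beta). \tag{9}$$
Draw $w_1,\dots,w_G$ independently and uniformly from $[1/2,1]$. For $k\ge1$, call the steps in $(k\sigma,t_{k-1}]$ the *fast steps* of $s_k$, and set $d_t(s_k)=w_k/H$ on them. All other weights equal $1/\rho$. These weights are valid and $\rho$-covering once $\rho\ge2H$.

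For $k\ge1$, assign to $s_k$ the ideal bandit $(r_k,r_{k-1})$ and the deadline $t_k$. We work in the ideal process and write $x_t(k)\doteq\pi_t(a_2|s_k)$.

*Exploration is spread out.* Let $\nu_k(t)$ be one plus the number of fast steps of $s_k$ before step $t$. We claim that
$$\begin{aligned}
\mathbb E\,x_t(k)&=\mathcal O\big(\nu_k(t)^{-\beta}\big)&&(t\le t_k),\\
\mathbb E[x_t(k)\,x_t(k-1)]&=\mathcal O\big(\nu_k(t)^{-\beta}\nu_{k-1}(t)^{-\beta}\big)&&(k\ge2,\ t\le t_{k-1}).
\end{aligned} \tag{10}$$
To see this, realize each selection by drawing a candidate uniformly among the $H$ states and accepting it with probability $Hd_t(s)$. Given the sequence of candidates, the visit counts and tapes of different states are independent.

Suppose that $s_k$ was the candidate at $i$ of its fast steps before $t$. Then $n_{t-1}(s_k)=B+Z$, where $B\sim\mathrm{Bin}(i,w_k)$, and $Z$ is independent of $B$ with mean at most $Ht/\rho$. This mean is $\mathcal O(\nu_k(t))$ for $t\le t_k$, by the definition of the fast steps and (9).

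Integrating over $w_k$ gives $\mathbb P(B=b)\le2/(i+1)$ for every $b$. By the regret assumption and Jensen's inequality, the conditional mean of $x_t(k)$ is at most
$$\frac2{i+1}\,\mathbb EN_{s_k}(i+Z+1)=\mathcal O\Big(\frac{\nu_k(t)^\alpha}{i+1}\Big).$$
Since $i\sim\mathrm{Bin}(\nu_k(t)-1,1/H)$, we have $\mathbb E(i+1)^{-2}\le2H^2/\nu_k(t)^2$. The conditional mean thus has $L^2$ norm $\mathcal O(\nu_k(t)^{-\beta})$. Conditional independence and the Cauchy–Schwarz inequality give (10).

*The gates are closed.* On $(t_{k-1},t_k]$ we have $\nu_k(t)=\Theta(t_{k-1})$. By (9) and (10),
$$\mathbb E\sum_{t_{k-1}<t\le t_k}\mathbb 1_{S_t=s_k}\,x_t(k)=\mathcal O(\rho^{-\zeta}). \tag{11}$$
So w.h.p. $s_k$ does not draw $a_2$ in this period. The maximum of $x_t(k)$ over the period is at most $x_{t_k}(k)$ plus the sum in (11), and hence tends to zero in probability.

*Discrepancy.* W.h.p., $s_0$ is not selected up to $t_0$, and no $s_k$ is selected up to $k\sigma$. On this event and the previous one, $s_1$ contributes nothing to $W$.

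For $k\ge2$, we have $|q_t(s_k,a_2)-r_{k-1}|\le x_t(k-1)$. By (10), the expected contribution of the fast steps of $s_k$ is at most a constant times
$$\sum_{i\ge1}i^{-\beta}(i+\sigma)^{-\beta}\;+\;t_{k-1}^{\alpha}\,t_{k-2}^{-\beta}.$$
The series tends to zero by dominated convergence, since $2\beta>1$. The second term tends to zero because $\kappa_{k-1}\le(1+\beta)\kappa_{k-2}$ and $\alpha(1+\beta)\le5/9<\beta$. So $W\to0$ in probability.

*Conclusion.* W.h.p. in the ideal process, $v_t(s_0)=1/2$ for $t\le t_0$, and $v_t(s_k)\le r_k+o(1)$ throughout $(t_{k-1},t_k]$. Since $v_t(s_G)\le\max\{r_G,v_t(s_k)\}$ for every $k$, we get $v_t(s_G)\le\frac58+o(1)$ for all $t\le T$. Lemma 7 transfers this to the true process. Fixing suitable values of the $w_k$ makes the weights deterministic. ∎

### A.4 Upper bound proofs (Sections 2.3, 3.3 and 3.4)

**Lemma 10 (One step of $U_{\rm RP}$).** *Let $x$ be the policy of a state after $n$ updates, let $q$ be its current action values, and write $\eta=\eta_n$ and $\mu=\mu_n$. Then $x_a\ge\mu$ for all $a$. Conditionally on the past and on the state being selected,*
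$$\mathbb E\log(x'_a/x_a)\ge\eta\,(q_a-\langle x,q\rangle)-8K\eta^2, \tag{12}$$
$$\mathbb E\langle x'-x,q\rangle\ge-4K\eta^2,\qquad\langle x'-x,q\rangle^2\le5K\eta^2. \tag{13}$$

*Proof.* We have $\eta^2\le1/(8K)$, so $\eta\le1/4$ and $K\mu\le1/2$. The bound $x_a\ge\mu$ follows from (2), because $\mu_n$ is decreasing and $\mu_0\le1/K$.

Let $\xi\doteq\tilde x_a/x_a-1=\eta Y(\mathbb 1_{A=a}/x_a-1)\ge-1/4$. Then
$$\mathbb E\xi=\eta(q_a-\langle x,q\rangle),\qquad\mathbb E\xi^2\le\eta^2/x_a,\qquad\log(1+\xi)\ge\xi-\xi^2.$$
Next, $x'_a\ge(1-K\mu)(\tilde x_a+\mu)$. The map $y\mapsto\log(1+\mu/y)$ is convex and decreasing, and $\mathbb E\tilde x_a\le2x_a$. Therefore
$$\mathbb E\log\frac{x'_a}{\tilde x_a}\ge-2K\mu+\log\Big(1+\frac\mu{2x_a}\Big)\ge-8K\eta^2+\frac{\eta^2}{x_a}.$$
Adding the two halves of the update cancels $\eta^2/x_a$ and proves (12).

For (13), the term $\langle\tilde x-x,q\rangle$ has absolute value at most $\eta$ and mean $\eta\,\mathrm{Var}_{a\sim x}(q_a)\ge0$. The term $\langle x'-\tilde x,q\rangle$ has absolute value at most $4K\eta^2$. Finally, $(\eta+4K\eta^2)^2\le2\eta^2+4K\eta^2\le5K\eta^2$. ∎

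**Proof of Proposition 1.** Let $y_n$ be the probability of the better action after $n$ updates. Set $\varphi_n\doteq\mathbb E\log(1/y_n)$ and $b_n\doteq1+\log(1/\mu_n)$. From $y\log(1/y)\le1-y$ and $y_n\ge\mu_n$, we get $1-y_n\ge\log(1/y_n)/b_n$. So (12) gives
$$\varphi_{n+1}\le(1-\Delta\eta_n/b_n)\,\varphi_n+16\eta_n^2.$$
For large $n$, we have $\eta_{n+1}b_{n+1}\ge(1-1/n)\eta_nb_n$ and $1/n\le\Delta\eta_n/(2b_n)$. From then on, the bound $\varphi_n\le C'\eta_nb_n$ propagates by induction for any $C'\ge32/\Delta$. We choose $C'$ large enough to start the induction. Then $\mathbb E[1-y_n]\le\varphi_n=\mathcal O(n^{\alpha-1}\log n)$. ∎

**Proof of Theorem 4.** Let $\epsilon\doteq\varepsilon/(2H)$. Let $\eta_t(s)$ be the learning rate of $s$ at step $t$, and define
$$\omega_t\doteq K\sum_sd_t(s)\,\eta_t(s)^2,\qquad\theta\doteq\mathbb E\sum_{t>T}\omega_t .$$
Since $\alpha\le1/3$, we have $\sum_{n\ge i}\eta_n^2\le3(i+1)^{-1/3}$. The count $n_T(s)$ stochastically dominates $\mathrm{Bin}(T,1/\rho)$, so $\mathbb E(n_T(s)+1)^{-1}\le\rho/T$. By Jensen's inequality and (3),
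$$\theta\le3K|\mathcal S|(\rho/T)^{1/3}\le3K|\mathcal S|\,\rho\,T^{-\alpha}\le1 .$$

*Values barely decrease.* Suppose that step $t$ updates $s$. Because the MDP is acyclic, for every $s'$,
$$v_{t+1}(s')-v_t(s')=\mathbb P_{\pi_t}(\text{visit }s\mid\text{start at }s')\,\big\langle\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s),\,q_t(s,\cdot)\big\rangle .$$
By (13), this increment has conditional mean at least $-4\omega_t$ and conditional second moment at most $5\omega_t$.

By Kolmogorov's maximal inequality, the martingale part accumulated after step $T$ ever exceeds $\epsilon/4$ in absolute value with probability at most $80\theta/\epsilon^2$. By Markov's inequality, $4\sum_{t>T}\omega_t$ exceeds $\epsilon/2$ with probability at most $8\theta/\epsilon$. So, except with probability $88|\mathcal S|\theta/\epsilon^2$,
$$v_{t'}(s)\ge v_t(s)-\epsilon\qquad\text{for all }s\text{ and all }t'\ge t>T. \tag{14}$$

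*Each state catches up.* Let $h\le H$ be the height of $s$, that is, the largest number of states in an episode started at $s$. Let $a_\star$ be an optimal action at $s$. Let $\tau_s$ be the first step in $I\doteq(hT,(h+1)T]$ at which $q_t(s,a_\star)-v_t(s)\le\epsilon$. Set $\tau_s=(h+1)T+1$ if there is none.

Since $T\ge8K$, throughout $I$ we have $\eta_t(s)\ge(3HT)^{\alpha-1}$ and $\log\pi_t(a_\star|s)\ge-2\log(3HT)$. Summing (12) up to the bounded stopping time $\tau_s$ gives
$$2\log(3HT)\ \ge\ \mathbb P(\tau_s\notin I)\,\frac T\rho\,(3HT)^{\alpha-1}\epsilon\;-\;8\theta .$$
Hence $\mathbb P(\tau_s\notin I)\le30H\rho\log(3HT)/(\epsilon T^\alpha)$.

By (3), the probability that (14) fails or that some $\tau_s$ falls outside its interval is at most $(1056+60)\,\delta/1200<\delta$.

*Induction on the height.* On the complementary event, we show that every state of height $h$ satisfies $v_t(s)\ge v_\star(s)-2h\epsilon$ for all $t>(h+1)T$.

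The successors of $s$ have smaller height, so $q_t(s,a_\star)\ge v_\star(s)-2(h-1)\epsilon$ for all $t>hT$. For $h=1$ this is trivial. At step $\tau_s$, we thus have $v_{\tau_s}(s)\ge v_\star(s)-(2h-1)\epsilon$. By (14), at most $\epsilon$ more is lost afterwards. Since $2H\epsilon=\varepsilon$, the theorem follows. ∎

**Proof of Proposition 6.** Fix $s$ and an optimal action $a_\star$ at $s$. The copy of $U_{\rm TI}$ at $s$ faces an adaptive adversary for at most $T$ rounds. We pad these to exactly $T$ rounds with zero losses. The adversarial guarantee of Section 2.2 then gives
$$\mathbb E\sum_{t\le T}d_t(s)\big(q_t(s,a_\star)-v_t(s)\big)\le\mathcal O(\sqrt{KT}).$$
Let $R(s)\doteq\mathbb E\sum_{t\le T}(v_\star(s)-v_t(s))$. Let $R^+(s)$ be the maximum of $R$ over the successors of $s$, or zero if there are none. With $P$ the transition kernel,
$$v_\star(s)-v_t(s)=\big(q_t(s,a_\star)-v_t(s)\big)+\sum_{s'}P(s'|s,a_\star)\big(v_\star(s')-v_t(s')\big).$$
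Multiply by $d_t(s)\in[1/\rho,1]$, sum over $t$, and use $v_\star\ge v_t$. This gives $R(s)\le\rho\,\mathcal O(\sqrt{KT})+\rho R^+(s)$.

If $d_t(s)$ is a constant, dividing by it gives instead $R(s)\le\rho\,\mathcal O(\sqrt{KT})+R^+(s)$. Induction on the height proves both claims. ∎
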